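# Finite sample likelihood ratio bounds for comparing two samples by logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical likelihood ratio of the two sample density ratio model with $d$ covariates is studied without conditions on the baseline distribution, the parameter or the sample sizes. Let $B$ be the negative log–likelihood, at the true parameter, of the $\lceil d/2\rceil$ least probable sample labels. With probability at least $1-\delta$, the log–likelihood ratio at the true parameter exceeds $B$ by at most an absolute constant times $d+\log(1/\delta)+\log(1+B)$. This follows from an inequality for logistic regression with offsets whose leading term is attained for every vector of success probabilities. We then consider the test of equal distributions, penalized or not, at a fixed level. For sample sizes $n_1\le n_2$ with sum $n$ and for even $d\le 2n_1$, the worst case critical value is $d\log(n/n_1)+O\{d+\log\log(2n/n_1)\}$. For $n_1=n_2\ge d$ it is $(4\log 2)d+O(\sqrt{d\log 2d})$.

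## 1. Introduction

Consider independent random samples $X_{11},\dots,X_{1n_1}$ and $X_{21},\dots,X_{2n_2}$ from densities $g_1$ and $g_2$. The density ratio model, see Qin and Zhang (1997) and Qin (1998), leaves $g_2$ unspecified and requires only that

$$g_1(x)=\exp\{\alpha+\beta'h(x)\}\,g_2(x),\tag{1}$$

where $h$ is a known function with values in $\mathbb R^d$. The model is fitted by logistic regression of the sample labels on $h(X)$, see Prentice and Pyke (1979). The two distributions coincide when $\beta=0$, and for a fixed regular model the likelihood ratio statistic for this hypothesis is asymptotically chi–square, see Cai et al. (2017).

In small samples the groups may be separated, so that the maximum likelihood estimator does not exist (Albert and Anderson, 1984). Fokianos (2008) removed this obstacle by penalization. His distribution theory is asymptotic, however, and its use in small samples rests on simulation. A basic question therefore remains: how large can the likelihood ratio be by chance, for given $n_1$, $n_2$ and $d$, when nothing is known about $g_2$?

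Finite sample expansions such as those of Spokoiny (2012) need regularity of the design, and the high dimensional theory of Sur et al. (2019) assumes Gaussian covariates. The closest work is that of Chardon et al. (2026). For logistic regression with $n$ independent responses and any design with $q\le n$ columns, they bound the $(1-\delta)$–quantile of the log–likelihood ratio by $q\log(en/q)+\log(1/\delta)$. Using Vandermonde designs they show that, for $q\ge3$, this is the worst case over designs and parameters up to a constant factor. The bound is the same for all parameters and grows with $n$ even under the hypothesis of equal distributions.

We identify the quantity that governs this growth. For every design and parameter, the log–likelihood ratio is at most the negative log–likelihood of the $\lfloor q/2\rfloor$ least probable responses, plus a remainder of the classical order $q+\log(1/\delta)$. For every vector of success probabilities, some design attains the first term. It follows that the worst case of Chardon et al. (2026) has leading term $\frac{q-1}{2}\log(n/q)$ for odd $q$. It also follows that, under the null hypothesis, the two sample statistic has a bound which depends on the sample sizes only through their ratio. For samples of equal size a second argument gives the exact constant, $4\log2$ per covariate.

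Section 2 defines the statistics and Section 3 states the results. Section 4 gives a least favourable example, Section 5 lists what remains open, and the appendix contains the proofs of the results of Section 3. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 2. Likelihood ratio inference

Put $n=n_1+n_2$, $\rho_1=n_1/n_2$, $\theta=(\alpha,\beta')'$ and

$$\pi_\theta(x)=\frac{\rho_1\exp\{\alpha+\beta'h(x)\}}{1+\rho_1\exp\{\alpha+\beta'h(x)\}}.$$

Up to an additive constant, the empirical log–likelihood used by Fokianos (2008) is

$$l(\theta)=\sum_{j=1}^{n_1}\log\pi_\theta(X_{1j})+\sum_{j=1}^{n_2}\log\{1-\pi_\theta(X_{2j})\}.\tag{2}$$

We call the negative of each summand the *surprisal* of that observation. It is half the squared deviance residual. Let $B_k(\theta)$ be the sum of the $k$ largest surprisals, or of all of them if $k>n$. Define

$$R(\theta)=2\Big\{\sup_{\tilde\theta}l(\tilde\theta)-l(\theta)\Big\},\qquad W=2\Big[\sup_\theta\{l(\theta)-\lambda_nJ(\beta)\}-l(0)\Big].$$

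Here $\lambda_n\ge0$ is a regularization parameter, and the penalty $J$ is nonnegative and continuous with $J(0)=0$. Thus $W$ is the penalized likelihood ratio statistic for testing $\beta=0$. Both statistics are finite even when the samples are separated. Since $W\le R(0)$, all our upper bounds for $W$ remain valid when $\lambda_n$ is chosen from the data.

The corresponding problem with independent responses is as follows. Let $Y_1,\dots,Y_n$ be independent binary variables with success probabilities $p_i\in(0,1)$, and let $z_1,\dots,z_n\in\mathbb R^q$ be fixed. Put $\Lambda_i(v)=\log(1-p_i+p_ie^v)$. For $w\in\mathbb R^q$ and an index set $H$, write $v_i=z_i'w$ and

$$L_H(w)=\sum_{i\in H}\{Y_iv_i-\Lambda_i(v_i)\},\qquad L=\sup_wL_{\{1,\dots,n\}}(w).\tag{3}$$

Then $L$ is the log–likelihood ratio for logistic regression on $z_i$ with the true logits as offsets. If these logits lie in the column space of the design, $L$ is the ordinary log–likelihood ratio at the true parameter. The surprisals are now $S_i=-Y_i\log p_i-(1-Y_i)\log(1-p_i)$, and $B_k$ denotes the sum of the $k$ largest.

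## 3. Main results

**Theorem 3.1** *Consider (3) and put $k=\lfloor q/2\rfloor$.*

*(a) For all $n$, $p_1,\dots,p_n$ and $z_1,\dots,z_n$,*

$$\mathrm E\exp\{(L-B_k)/2\}\le C^q.$$

*In particular, $\mathrm P(L>B_k+Cq+2t)\le e^{-t}$ for $t\ge0$.*

*(b) For all $n$, $p_1,\dots,p_n$ and $\epsilon>0$ there exist $z_1,\dots,z_n\in\mathbb R^q$ such that $L\ge B_k-\epsilon$ for every outcome.*

Informally, it takes two parameters to explain away one improbable response, and everything else that the fit gains is of order $q$. The number $k$ cannot be lowered. Indeed, if $q\ge2$ and $p_i=q/n\le1/2$, then $B_k-B_{k-1}=\log(n/q)$ with probability at least $1/2$.

**Corollary 3.1** *Consider a correctly specified logistic regression with $q$ columns and $n\ge2q$ independent responses. For every design, parameter and $t\ge0$,*

$$\mathrm P\{L>\lfloor q/2\rfloor\log(n/q)+Cq+4t\}\le e^{-t}.$$

*For some design and parameter, $L\ge\lfloor (q-1)/2\rfloor\log(n/q)-1$ with probability at least $1/2$.*

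**Remark 3.1** For odd $q$ the two bounds have the same leading term. For even $q$ they differ by $\log(n/q)$, because the lower bound spends one column on the true logits. When $q=2$, the bound of order $\log\log\log n$ of Chardon et al. (2026) is better than that of the corollary.

We return to two samples of fixed sizes.

**Theorem 3.2** *Suppose that (1) holds with parameter $\theta_0$, and put $B=B_{\lceil d/2\rceil}(\theta_0)$. For all $g_2$, $h$, $n_1,n_2\ge1$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$R(\theta_0)\le2B+C\{d+t+\log(1+B)\}.$$

Both sides are functions of $\theta_0$ and the data only. Inverting the inequality therefore gives a confidence region whose coverage is guaranteed for every baseline distribution.

Suppose now that $g_1=g_2$ and $n_1\le n_2$. The surprisals at $\theta=0$ are $\log(n/n_1)$ in the first sample and at most $\log2$ in the second. Theorem 3.2 then yields the following.

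**Corollary 3.2** *Suppose that $g_1=g_2$ and $n_1\le n_2$. For all $g_2$, $h$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$W\le2\min(n_1,\lceil d/2\rceil)\log(n/n_1)+C\{d+t+\log\log(2n/n_1)\}.$$

For samples of equal size the two terms of this bound have the same order, and a finer result holds.

**Theorem 3.3** *Suppose that $g_1=g_2$ and $n_1=n_2$. For all $g_2$, $h$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$W\le(2\log2)\min(n,2d)+C\Big\{\sqrt{d(t+\log2d)}+t\Big\}.$$

**Remark 3.2** By Cover (1965), $d$ covariates in general position separate about $2d$ randomly labelled points, and each separated point contributes $2\log2$ to the statistic. Theorem 3.3 shows that, to first order in $d$, no baseline distribution and no sample size produce a larger value. Hence, for equal samples, the test which rejects when $W>(4\log2+\epsilon)d$ has size tending to zero as $d\to\infty$, uniformly in $g_2$, $h$ and $n$.

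## 4. A least favourable example

Let both samples be uniform on $(0,1)$, and let $h(x)=T^x(1,x,\dots,x^{d-1})'$ with $T$ large. This is a Vandermonde design, as in Chardon et al. (2026), with rows of widely different scales.

**Proposition 4.1** *Fix $n_1\le n_2$, $d$, $J$, a nonrandom $\lambda_n$ and $\epsilon\in(0,1)$. For all large $T$, with probability at least $1-\epsilon$,*

$$W\ge2\min(n_1,\lfloor d/2\rfloor)\log(n/n_1)-\epsilon.$$

*If $n_1=n_2$, then also $W\ge(2\log2)\min(n,2d)-C\sqrt{d/\epsilon}$ with probability at least $1-\epsilon$.*

*Proof.* Arrange the pooled sample in decreasing order. Let $N$ be the length of the longest initial segment in which the label changes at most $d-1$ times, and let $N_1$ of its points come from the first sample. Some polynomial $P$ of degree at most $d-1$ is positive at these $N_1$ points and negative at the other points of the segment. Choose $x_0>0$ below the segment and above all remaining observations.

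Take $\alpha=0$ and choose $\beta$ so that $\beta'h(x)=T^{x-x_0}P(x)$. As $T\to\infty$, this function tends to $\pm\infty$ with the correct sign on the segment and to zero at the remaining observations. Also $\beta\to0$, so the penalty vanishes. Almost surely, therefore,

$$\liminf_{T\to\infty}W\ge2N_1\log(n/n_1)+2(N-N_1)\log(n/n_2).\tag{4}$$

The label changes at most $2j-1$ times up to the $j$th point of the first sample. Hence $N_1\ge\min(n_1,\lfloor d/2\rfloor)$, which gives the first claim.

If $n_1=n_2$, code the ordered labels as $\eta_i=\pm1$. The number of changes among the first $j$ labels is $(j-1-U)/2$, where $U=\sum_{i<j}\eta_i\eta_{i+1}$. Products of two and of four distinct labels have means $-1/(n-1)$ and $3/\{(n-1)(n-3)\}$, so $\mathrm EU^2\le j+2$. Chebyshev's inequality gives $N\ge\min(n,2d)-u-2$ with probability at least $1-(2d+2)/u^2$. Now use (4). $\square$

Together with Corollary 3.2 and Theorem 3.3, the proposition gives the two expansions in the abstract for the supremum, over $g_2$ and $h$, of a fixed null quantile of $W$.

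## 5. Conclusions

In the density ratio model, any growth of the likelihood ratio beyond the order of Wilks' theorem is controlled by the $\lceil d/2\rceil$ least probable labels. Under the null hypothesis, what matters is the imbalance between the samples and not their total size. A fixed penalty does not lower the worst case.

Three questions are left open. For odd $d$, the leading terms in Corollary 3.2 and Proposition 4.1 can differ by $2\log(n/n_1)$. For a fixed ratio $n_1/n_2\ne1$, the constant per covariate is determined only up to a bounded additive error. Finally, the absolute constants have not been optimized, so the bounds do not replace permutation calibration for a particular data set.

## Appendix

### Proof of Theorem 3.1

Replacing $(Y_i,p_i,z_i)$ by $(1-Y_i,1-p_i,-z_i)$ changes neither $L$ nor $B_k$, so assume that all $p_i\le1/2$. Write $p_i(v)=\Lambda_i'(v)$, $\tau(v)=\max\{-1,\min(v,1)\}$ and $\tau_i=\tau(v_i)$. For a binary vector $y$, let $|y|$ be its number of ones. Let $b(y)$ be the product of the $k$ smallest $p_i$ with $y_i=1$, or of all of them if $|y|<k$. Then $e^{-B_k}\le b(Y_H)$ for every index set $H$.

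We divide the observations by their leverage with respect to a random quadratic form. Those of high leverage have small total success probability and are treated by counting. The others are treated by Gaussian smoothing.

**Lemma A.1** *Let $m=\sum_{i\in H}p_i$ and $e_i\in[-\infty,\infty]$. Let $\mathcal Y$ be the set of patterns $(I\{z_i'w>e_i\})_{i\in H}$, $w\in\mathbb R^q$. For $0<\gamma\le1$,*

$$\sum_{y\in\mathcal Y}e^{-\gamma|y|}b(y)\le(C/\gamma)^{2q}e^{2\gamma m}.$$

*Proof.* We first show that any $N$ thresholds satisfy

$$\sum_{y\in\mathcal Y}e^{-\gamma|y|}\le2(1-e^{-\gamma})^{-q}\binom{N+q+1}{k}.\tag{5}$$

This is the sampling argument of Clarkson and Shor (1989), combined with Seidel's (1995) proof of the asymptotic form of McMullen's (1970) upper bound theorem.

Discard the infinite thresholds and fix one point $w$ for each pattern. Raise the thresholds slightly so that all inequalities at these points are strict. To the constraints $z_i'w\le e_i$ adjoin $q+1$ more, describing a large simplex around these points. Then perturb all hyperplanes into general position. The patterns now correspond to distinct bounded cells.

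Fix a generic linear height function. Each bounded cell has a lowest vertex, no vertex is lowest for two cells, and the lowest vertex of the cell of $y$ violates at most $|y|$ constraints. So the left side of (5) is at most $\sum_ue^{-\gamma j(u)}$, where $u$ ranges over the vertices and $j(u)$ counts the constraints violated at $u$.

Retain each constraint independently with probability $1-e^{-\gamma}$. Then $u$ is a vertex of the resulting simple polyhedron with probability $(1-e^{-\gamma})^qe^{-\gamma j(u)}$. At any vertex of this polyhedron, some $q-k$ of the $q$ edges all go up or all go down. The vertex is thus the unique lowest or highest point of a face cut out by $k$ hyperplanes. Hence there are at most $2\binom{N+q+1}{k}$ vertices, and (5) follows.

If $k=0$ we are done, so let $k\ge1$. Patterns with $|y|<k$ contribute at most $\sum_{j<k}m^j/j!\le\gamma^{-k}e^{\gamma m}$. Classify the others by the number $a\in\{2^{-1},2^{-2},\dots\}$ for which the $k$th smallest $p_i$ with $y_i=1$ lies in $[a,2a)$. Put

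$$N_a=\#\{i\in H:p_i\ge a\},\qquad\vartheta_a=\frac{a(N_a+q+1)}{m+q+1}.$$

Then $\vartheta_a\le1$ and $\sum_a\vartheta_a\le2$.

Keep every index with $p_i\ge a$, and keep each other index independently with probability $\vartheta_ap_i/a$. A pattern of class $a$ has at most $k-1$ ones with $p_i<a$, so

$$b(y)\le(2a)^k\vartheta_a^{1-k}\,\mathrm P(\text{all ones of }y\text{ are kept}).$$

Patterns whose ones are all kept remain distinct when restricted to the kept indices. If $N$ indices are kept, then $N+q+1$ is a sum of independent binary variables with mean at most $\vartheta_a(2m+q+1)/a$. Therefore

$$\mathrm E\binom{N+q+1}{k}\le\frac{\{\vartheta_a(2m+q+1)/a\}^k}{k!}.$$

By (5), class $a$ contributes at most $2^{k+1}(1-e^{-\gamma})^{-q}\vartheta_a(2m+q+1)^k/k!$. Sum over $a$ and use $u^k/k!\le\gamma^{-k}e^{\gamma u}$. $\square$

Put $\kappa=1/20$ and $c_1=\kappa^2/2=1/800$.

**Lemma A.2** *For every $H$, with $m=\sum_{i\in H}p_i$, and for $0<\gamma\le1/4$,*

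$$\mathrm E\Big[b(Y_H)^{1/2}\sup_w\exp\Big\{\tfrac12L_H(w)+c_1\sum_{i\in H}p_i\tau_i^2\Big\}\Big]\le(C/\gamma)^{2q}e^{3\gamma m}.$$

*Proof.* As in Chardon et al. (2026), we bound sums of maximized likelihoods by counting cells. Let $f_i:\mathbb R\to[0,1]$ be continuous and nondecreasing, and let $U_i$ be independent uniform variables. The patterns $(I\{U_i<f_i(v_i)\})_{i\in H}$, $w\in\mathbb R^q$, form a random set $\mathcal Y$ of the type in Lemma A.1. For every $y$,

$$\sup_w\prod_{i\in H}f_i(v_i)^{y_i}\{1-f_i(v_i)\}^{1-y_i}\le\mathrm P(y\in\mathcal Y).\tag{6}$$

Define

$$Z(w)=\sum_{i\in H}\{\kappa(Y_i-p_i)\tau_i-3\kappa^2p_i\tau_i^2+\gamma Y_i\}.$$

For $|u|\le1/2$ we have $p_i'(u)\ge p_i(1-p_i)e^{-1/2}\ge0.3p_i$. Every $u$ between $v_i-\kappa\tau_i$ and $v_i$ has the sign of $v_i$ and satisfies $|u|\ge|\tau_i|/2$. Hence $|p_i(u)-p_i|\ge3\kappa p_i|\tau_i|$ for such $u$, and integration gives

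$$\Lambda_i(v_i)-\Lambda_i(v_i-\kappa\tau_i)\ge\kappa p_i\tau_i+3\kappa^2p_i\tau_i^2.$$

Consequently,

$$L_H(w)-Z(w)\le\sum_{i\in H}\{Y_i(v_i-\kappa\tau_i)-\Lambda_i(v_i-\kappa\tau_i)\}-\gamma|Y_H|.$$

Apply (6) with $f_i(v)=p_i(v-\kappa\tau(v))$, and then Lemma A.1, to obtain

$$\mathrm E\Big[b(Y_H)\sup_we^{L_H(w)-Z(w)}\Big]\le(C/\gamma)^{2q}e^{2\gamma m}.\tag{7}$$

Next put $u_i=\kappa\tau_i+\gamma$. Since $\Lambda_i(u_i)\le p_i(u_i+u_i^2)\le p_i(\kappa\tau_i+2\kappa^2\tau_i^2+2\gamma)$,

$$Z(w)+\kappa^2\sum_{i\in H}p_i\tau_i^2\le\sum_{i\in H}\{Y_iu_i-\Lambda_i(u_i)\}+2\gamma m.$$

Apply (6) with $f_i(v)=p_i(\kappa\tau(v)+\gamma)$, which is at most $2p_i$. Only indices with $U_i<2p_i$ can carry a one. If there are $N$ of them, then $|\mathcal Y|\le\sum_{j\le q}\binom Nj$, the maximal number of cells formed by $N$ hyperplanes. Thus $\mathrm E|\mathcal Y|\le\sum_{j\le q}(2m)^j/j!\le\gamma^{-q}e^{2\gamma m}$, and

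$$\mathrm E\sup_w\exp\Big\{Z(w)+\kappa^2\sum_{i\in H}p_i\tau_i^2\Big\}\le\gamma^{-q}e^{4\gamma m}.\tag{8}$$

The lemma follows from (7), (8) and the Cauchy–Schwarz inequality. $\square$

The next lemma uses the Gaussian perturbation device of Kakade and Ng (2005) and Catoni (2007).

**Lemma A.3** *Let $M$ be positive definite, $\chi_i=z_i'M^{-1}z_i$ and $I=\{i:\chi_i\le1\}$. For $0<\gamma\le1/100$,*

$$\mathrm E\sup_w\exp\Big\{\tfrac12L_I(w)+c_1\sum_{i\in I}p_i\tau_i^2-\tfrac12w'Mw\Big\}\le\gamma^{-q/2}\exp\Big(\gamma\sum_{i\in I}p_i\chi_i\Big).$$

*Proof.* Fix $w$ and put $\bar p_i=\max\{p_i,p_i(v_i)\}$. The derivative of $\log p_i(u)$ is at least $1/4$ for $u\le1$, so $|\log\{p_i(v_i)/p_i\}|\ge|\tau_i|/4$. The Hellinger affinity of the binary laws with means $p_i$ and $p_i(v_i)$ is $\exp\{\Lambda_i(v_i/2)-\Lambda_i(v_i)/2\}$. Hence

$$\tfrac12\Lambda_i(v_i)-\Lambda_i(v_i/2)\ge\tfrac12\big\{\sqrt{p_i(v_i)}-\sqrt{p_i}\big\}^2\ge\bar p_i\tau_i^2/200.$$

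Let $\xi\sim\mathcal N(0,\gamma M^{-1})$. For $i\in I$, Jensen's inequality and the bound $\bar p_i\le ep_i+\bar p_i\tau_i^2$ give

$$\mathrm E_\xi\Lambda_i\{(v_i+z_i'\xi)/2\}-\Lambda_i(v_i/2)\le p_i(v_i/2)(e^{\gamma\chi_i/8}-1)\le\gamma p_i\chi_i+\bar p_i\tau_i^2/400.$$

It follows that

$$\tfrac12L_I(w)+c_1\sum_{i\in I}p_i\tau_i^2\le\mathrm E_\xi L_I\{(w+\xi)/2\}+\gamma\sum_{i\in I}p_i\chi_i.$$

The Kullback–Leibler divergence of the law of $w+\xi$ from $\Pi=\mathcal N(0,M^{-1})$ is at most $\frac12w'Mw+\frac q2\log(1/\gamma)$. By the Gibbs variational inequality,

$$\mathrm E_\xi L_I\{(w+\xi)/2\}-\tfrac12w'Mw\le\tfrac q2\log(1/\gamma)+\log\int e^{L_I(u/2)}\,d\Pi(u).$$

The integral does not depend on $w$. It has expectation one because it is a mixture of likelihood ratios. $\square$

The last lemma is an exponential version of a bound for expected leverages due to Cohen et al. (2015).

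**Lemma A.4** *Let $K_i$ be independent Poisson variables with means $a_i$. For $\epsilon>0$ put $M=\epsilon I_q+\sum_iK_iz_iz_i'$ and $\chi_i=z_i'M^{-1}z_i$. Then*

$$\mathrm E\exp\Big\{\tfrac18\sum_ia_i\min(\chi_i,1)\Big\}\le2^q.$$

*Proof.* Put $r(w)=\sum_ia_i(1-e^{-v_i^2/2})$, so that

$$\mathrm E\exp(-w'Mw/2)=\exp\{-r(w)-\epsilon|w|^2/2\}.\tag{9}$$

Given $M$, draw $w$ from $\mathcal N(0,M^{-1})$. By exponential tilting of the Poisson laws, the marginal density of $w$ is

$$f_a(w)=(2\pi)^{-q/2}\exp\{-r(w)-\epsilon|w|^2/2\}\,\mathrm E(\det M_w)^{1/2},$$

where $M_w$ is formed like $M$ with means $a_ie^{-v_i^2/2}$.

By the Cauchy–Binet formula, $(\det M_w)^{1/2}$ is the Euclidean norm of the vector of maximal minors of a matrix whose rows are those of $\sqrt\epsilon I_q$ and the sampled copies of the $z_i'$. Halving the means amounts to deleting each copy with probability $1/2$, and each minor then survives with probability at least $2^{-q}$. By convexity of the norm, halving multiplies $\mathrm E(\det M_w)^{1/2}$ by at least $2^{-q}$. Hence $f_{a/2}\ge2^{-q}e^{r/2}f_a$, and integration gives $\mathrm Ee^{r(w)/2}\le2^q$. Finally,

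$$\mathrm E\{r(w)\mid M\}=\sum_ia_i\{1-(1+\chi_i)^{-1/2}\}\ge\tfrac14\sum_ia_i\min(\chi_i,1),$$

and Jensen's inequality completes the proof. $\square$

*Proof of (a).* Take $M$ as in Lemma A.4, independent of $Y$, with $a_i=c_1p_i$. Put $H=\{i:\chi_i>1\}$ and let $I$ be its complement. Since $r(w)\le c_1\sum_ip_i\tau_i^2$, equation (9) gives

$$\sup_w\exp\big\{\tfrac12L_{\{1,\dots,n\}}(w)-\tfrac\epsilon2|w|^2\big\}\le\mathrm E_M\sup_w\exp\Big\{\tfrac12L_H(w)+\tfrac12L_I(w)+c_1\sum_ip_i\tau_i^2-\tfrac12w'Mw\Big\}.$$

Multiply by $e^{-B_k/2}$, which is at most $b(Y_H)^{1/2}$. Bound the last supremum by the product of the suprema in Lemmas A.2 and A.3. Given $M$, the vectors $Y_H$ and $Y_I$ are independent. So the conditional expectation given $M$ is at most

$$(C/\gamma)^{3q}\exp\Big\{3\gamma\sum_ip_i\min(\chi_i,1)\Big\}.$$

Choose $\gamma=c_1/24$ and apply Lemma A.4. The resulting bound $C^q$ does not depend on $\epsilon$, and monotone convergence as $\epsilon\downarrow0$ proves (a).

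*Proof of (b).* The case $k=0$ is trivial. Otherwise order the indices so that $p_1\le\dots\le p_n\le1/2$, and take $z_i=T^{-i}(1,i,\dots,i^{q-1})'$. Let $N$ be the position of the $k$th one in $Y$, or $N=n$ if $|Y|<k$. In either case $\sum_{i\le N}S_i\ge B_k$.

The sequence $Y_1,\dots,Y_N$ changes value at most $2k-1\le q-1$ times. So some polynomial $P$ of degree at most $q-1$ has the sign of $2Y_i-1$ at each $i\le N$. Choose $w$ with $v_i=T^{N+1/2-i}P(i)$. As $T\to\infty$, $L_{\{1,\dots,n\}}(w)$ tends to $\sum_{i\le N}S_i$. There are finitely many outcomes, so one value of $T$ serves for all of them. $\square$

### Proof of Corollary 3.1

With $a=\log(n/q)$ we have $B_k\le ka+\sum_i(S_i-a)_+$ and $\mathrm E\exp\{(S_i-a)_+/2\}\le1+2e^{-a}$. Hence $\mathrm E\exp\{(B_k-ka)/2\}\le e^{2q}$. Theorem 3.1(a) and the Cauchy–Schwarz inequality give $\mathrm E\exp\{(L-ka)/4\}\le C^q$, which proves the upper bound.

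For the lower bound, which is trivial if $q=1$, take $p_i=q/n$. Use an intercept together with the design of Theorem 3.1(b) in $q-1$ columns. The binomial variable $|Y|$ has integer mean $q$, so it is at least $q$ with probability at least $1/2$. $\square$

### Proof of Theorem 3.2

Put the $n$ observations in random order, with label $Y=1$ for the first sample and $Y=0$ for the second. For $0<\epsilon\le1/2$ let $r=\lfloor\epsilon n\rfloor$. Let $L^*$ be the log–likelihood ratio at $\theta_0$ computed from the first $n-r$ terms of (2), and let $B^*\le B$ be the sum of their $\lceil d/2\rceil$ largest surprisals. Averaging over the order before taking the supremum gives

$$(1-\epsilon)R(\theta_0)/2\le\mathrm E(L^*\mid\text{data}).\tag{10}$$

Let $\mathrm P^*$ be the law of $n-r$ independent pairs $(Y,X)$ in which $Y=1$ with probability $p=n_1/n$, and $X$ has density $g_1$ if $Y=1$ and $g_2$ otherwise. Under $\mathrm P^*$, given the covariates, the labels are independent with success probabilities $\pi_{\theta_0}(X)$. The actual law of the first $n-r$ pairs has density

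$$\frac{\mathrm P\{\mathrm{Bin}(r,p)=n_1-j\}}{\mathrm P\{\mathrm{Bin}(n,p)=n_1\}}\le C\Big\{\frac{np(1-p)}{1+rp(1-p)}\Big\}^{1/2}\le C\epsilon^{-1/2}\tag{11}$$

with respect to $\mathrm P^*$. Here $j$ is the number of ones among their labels, and we have used the usual Stirling bounds for binomial probabilities.

By (10), Jensen's inequality, (11) and Theorem 3.1(a) with $q=d+1$,

$$\mathrm E\exp\big[\{(1-\epsilon)R(\theta_0)/2-B\}/2\big]\le\mathrm Ee^{(L^*-B^*)/2}\le C^d\epsilon^{-1/2}.$$

Apply Markov's inequality with $\epsilon=2^{-j}$ and failure probability $2^{-j}e^{-t}$. With probability at least $1-e^{-t}$, simultaneously for all $j\ge1$,

$$(1-2^{-j})R(\theta_0)/2\le B+C(d+t+j).$$

Choose $j$ with $2(1+B)\le2^j<4(1+B)$ to conclude. $\square$

### Proof of Theorem 3.3

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and for $s>0$ put $\omega=\mathrm Ee^{-s|\xi_1|}$.

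The first lemma concerns central sections of the cube and is in the spirit of Vaaler (1979). The distance condition on faces in its proof is the one used by Karasev (2025). Its limit as $s\to\infty$ is the volume inequality of Ivanov (2026).

**Lemma A.5** *For every linear subspace $V\subset\mathbb R^N$,*

$$\mathrm E\exp\Big(-s\min_{v\in V}\sum_{i=1}^N|\xi_i-v_i|\Big)\le\omega^{N-\dim V}.$$

*Proof.* Work in $V^\perp$, and assume that its dimension $j$ is positive. By duality the minimum equals $\max_{x\in K}x'\xi$, where $K=V^\perp\cap[-1,1]^N$.

For a nonempty face $F$ of $K$, including $K$ itself, let $c_F$ be its codimension and $N_F$ its normal cone. Let $x_F$ be the point of its affine hull nearest to the origin. At least $c_F$ coordinates of $x_F$ equal $\pm1$, so $|x_F|^2\ge c_F$. Define

$$A_F(t)=\int_{N_F}e^{-|u|^2/2-tx_F'u}\,du,\qquad D_F(r)=r^{\dim F}\int_Fe^{-r^2|x|^2/2}\,dx,$$

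with counting measure in dimension zero.

Write $F\prec G$ if $F$ is a facet of $G$. In that case put $\delta_{FG}=x_F'e$, where $e$ is the outer unit normal to $F$ within $G$. The facets of $N_F$ are the cones $N_G$ with $F\prec G$, and $e$ is the corresponding inner normal. Apply the divergence theorem on $N_F$ to the integrand times the constant vector $x_F$, and on $G$ to the integrand times $x-x_G$. This gives

$$A_F'=t|x_F|^2A_F-\sum_{G\succ F}\delta_{FG}A_G,\qquad D_G'=-r|x_G|^2D_G+\sum_{F\prec G}\delta_{FG}D_F.\tag{12}$$

For $t\ge s$ define $r=r(t)\in[0,t)$ by $\bar\Phi(r)=\bar\Phi(t)/\{2\bar\Phi(s)\}$. With the Mills ratio $\mathsf m=\bar\Phi/\phi$, put $\Omega(t)=\mathsf m(t)/\mathsf m(r)$. Then $r(s)=0$, $\Omega(s)=\omega$ and $r'=1/\Omega$. Moreover,

$$\frac{\Omega'}{\Omega}=t-rr'=\frac{t\,\mathsf m(t)-r\,\mathsf m(r)}{\mathsf m(t)}\ge0,$$

because $t\,\mathsf m(t)=\int_0^\infty e^{-u-u^2/(2t^2)}du$ is increasing.

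Consider $\Psi(t)=\sum_FA_F(t)D_F(r(t))\Omega(t)^{-c_F}$. When it is differentiated by means of (12), the two terms belonging to each pair $F\prec G$ cancel, since $r'=1/\Omega$. What remains is

$$\Psi'=\frac{\Omega'}{\Omega}\sum_F(|x_F|^2-c_F)A_FD_F\Omega^{-c_F}\ge0.$$

As $t\to\infty$, all $D_F$ and $1/\Omega$ stay bounded, $A_F\to0$ for $F\ne K$, and the term $F=K$ tends to $(2\pi)^{j/2}$. At $t=s$ only vertices contribute, and their normal cones tile $V^\perp$. Hence

$$\omega^{-j}\int_{V^\perp}\exp\Big(-|u|^2/2-s\max_{x\in K}x'u\Big)du=\Psi(s)\le(2\pi)^{j/2}.\qquad\square$$

Define $\psi_s(v)=\mathrm Ee^{-s(\xi_1-v)_+}/\mathrm Ee^{-s(\xi_1)_+}$. The denominator equals $(1+\omega)/2$.

**Lemma A.6** *For independent uniform signs $\eta_i$ and any $z_i\in\mathbb R^q$,*

$$\mathrm E\sup_w\prod_{i=1}^n\psi_s(\eta_iz_i'w)\le\omega^{-q}.$$

*Proof.* By symmetry of the normal law, the left side is at most

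$$(1+\omega)^{-n}\,\mathrm E\sum_{\eta\in\{-1,1\}^n}\exp\Big[-s\inf_w\sum_i\{\eta_i(\xi_i-v_i)\}_+\Big].\tag{13}$$

If $f\ge0$ is convex and $a$ is affine, the unordered pairs $\{\inf(f+a_+),\inf(f+a_-)\}$ and $\{\inf f,\inf(f+|a|)\}$ coincide. This is the valuation property of the minimum, see Colesanti et al. (2019), and it can be checked directly. The smaller member of the first pair is $\inf f$, and both members are at most $\mu=\inf(f+|a|)$. If both were below $\mu$, there would be points with $f<\mu$ on both sides of $\{a=0\}$. By convexity there would be one on it, which is impossible.

Applying this to one index at a time turns the sum in (13) into

$$\sum_{H\subset\{1,\dots,n\}}\exp\Big(-s\inf_w\sum_{i\in H}|\xi_i-v_i|\Big).$$

By Lemma A.5 its mean is at most $\sum_H\omega^{|H|-q}=(1+\omega)^n\omega^{-q}$. $\square$

Put $u(t)=\log\{2/(1+e^{-t})\}$.

**Lemma A.7** *There is an absolute $\lambda_0>0$ with the following property. For $0<\lambda\le\lambda_0$ there exist $s>0$ and a positive random variable $\zeta$ such that $e^{\lambda u(t)}\le\mathrm E\psi_s(\zeta t)$ for all real $t$, and $\log(1/\omega)\le2\lambda\log2+C\lambda^2$.*

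*Proof.* A standard logistic variable has the law of $\sigma\xi_1$ for a positive, nondegenerate $\sigma$ independent of $\xi_1$ (Andrews and Mallows, 1974). Its mean absolute value and its density at zero give $\mu:=\mathrm E\sigma=\sqrt{2\pi}\log2$ and $\mathrm E\sigma^{-1}<\infty$. Let $b$ have the law of $1/\sigma$ under size biasing by $\sigma$, and put $\Gamma(v)=\int_0^v\bar\Phi$. Since $u'$ is the logistic survival function,

$$u(t)=\mu\,\mathrm E\Gamma(bt),\qquad\mathrm Eb=1/\mu,\qquad\mathrm Eb^2<\infty.$$

Let $\nu$ be the law with density proportional to $\phi(x)e^{-sx_+}$, and put $\tilde s=2s\omega/(1+\omega)=s+O(s^2)$. Jensen's inequality gives

$$\log\psi_s(v)\ge s\int_0^v\nu(x,\infty)\,dx=\tilde s\int_0^vQ(x)\,dx,$$

where $Q(x)=\bar\Phi(x+s)/\{2\bar\Phi(s)\}$ for $x\ge0$, and $Q(x)=\bar\Phi(x)+(\omega^{-1}-1)\{\bar\Phi(x)-1/2\}$ for $x<0$. For $s\le1$ we have $\bar\Phi(x)-Q(x)\le Cs\min\{x,\phi(x)\}$ if $x\ge0$, and $Q(x)-\bar\Phi(x)\le Cs\min(|x|,1)$ if $x<0$. Therefore

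$$\log\psi_s(v)\ge\tilde s\,\Gamma(v)-Cs^2\Delta(v),\qquad\Delta(v)=\min(v^2,1+v_-).\tag{14}$$

Put $a=1+A\lambda$, where the constant $A$ is fixed below and $\lambda_0\le1/A$. Choose $s=\mu\lambda a+O(\lambda^2)$ with $\tilde s=\mu\lambda a$, and set $\zeta=b/a$. For $1\le a\le2$, the derivative of $a\Gamma(v/a)$ in $a$ is $\phi(0)-\phi(v/a)\ge c\,\tau(v)^2$. By (14), the variable $Z=\log\psi_s(\zeta t)-\lambda u(t)$ satisfies

$$Z\ge\lambda\{\mu\Gamma(bt)-u(t)\}+cA\lambda^2\tau(bt)^2-C\lambda^2(1+b^2)\Delta(t).$$

In particular,

$$\mathrm EZ\ge\lambda^2\{cA\,\tau(t)^2-C\Delta(t)\},\tag{15}$$

with constants that do not depend on $A$. We must show that $\mathrm Ee^Z\ge1$.

There is an absolute $\vartheta>0$ such that $\mu b\le1-\vartheta$ with positive probability. For $t<0$ we have $\Gamma(bt)\ge bt$ and $u(t)\le t+\log2$. So on this event $Z\ge\lambda\vartheta|t|/2$ for all $t\le-T$, provided that $T$ is large and $\lambda_0$ is small. By (15) and the inequality $e^z\ge1+z+z_+^2/2$,

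$$\mathrm Ee^Z\ge1-C\lambda^2|t|+c\lambda^2t^2\ge1\qquad\text{for }t\le-T,$$

after increasing the absolute constant $T$ if necessary. For $t>-T$ we have $\Delta(t)\le(1+T)\tau(t)^2$. Then (15) gives $\mathrm EZ\ge0$, and hence $\mathrm Ee^Z\ge1$, once $A$ is a large enough absolute constant.

Finally, Jensen's inequality gives $\log(1/\omega)\le s\sqrt{2/\pi}\le2\lambda\log2+C\lambda^2$. $\square$

We now prove the theorem. When all $p_i=1/2$, we have $L=\sup_w\sum_iu(\eta_iv_i)$ with $\eta_i=2Y_i-1$. Take independent copies $\zeta_i$ of $\zeta$ and apply Lemma A.6, conditionally on them, to the vectors $\zeta_iz_i$. For $0<\lambda\le\lambda_0$ this gives

$$\mathrm Ee^{\lambda L}\le\mathrm E\sup_w\prod_i\psi_s(\eta_i\zeta_iv_i)\le\exp\{q(2\lambda\log2+C\lambda^2)\}.$$

Use (10) and (11) with $\theta_0=0$, $q=d+1$ and $\epsilon=1/(2d)$ to obtain

$$\mathrm E\exp\{\lambda(1-\epsilon)R(0)/2\}\le C\sqrt d\,\exp\{(d+1)(2\lambda\log2+C\lambda^2)\}.$$

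Apply Markov's inequality with $\lambda=\min[\lambda_0,\{(t+\log2d)/d\}^{1/2}]$. With probability at least $1-e^{-t}$,

$$W\le R(0)\le4d\log2+C\Big\{\sqrt{d(t+\log2d)}+t\Big\}.$$

Since $R(0)\le2n\log2$ always holds, the theorem follows. $\square$
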